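\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\rspan}[1]{\langle #1 \rangle}
\newcommand{\ter}{\mathsf{T}}
\newcommand{\alice}{\mathsf{A}}
\newcommand{\eve}{\mathsf{E}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pc}{\mathcal{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{remark}{\smallskip\noindent\textbf{Remark:}}{\par\smallskip}

\title{Multi-terminal Secrecy in Linear Non-coherent Networks:
A Short Proof of Achievability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $m+1$ terminals that agree on a secret key using a
non-coherent network coding broadcast channel over $\Fq$ and a public
channel, both observed by a passive eavesdropper. Jafari Siavoshani and
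Fragouli showed that, for large $q$, the key rate given by a certain
linear program is achievable. We give a short, self-contained proof of
this theorem for every $m$. Its only lemma is a union bound on linear
dependencies among random vectors. The proof gives strong secrecy, and it
works for every fixed $q$ if the dimensions in the program are replaced
by their expectations.

The same lemma gives a short proof of their upper bound, under a
condition on the packet length that cannot be dropped in general. For two
terminals we obtain the capacity for every packet length, up to a term
that is bounded in $q$.
\end{abstract}

\section{Introduction}

Maurer \cite{Ma93} and Ahlswede and Csisz\'ar \cite{AC93} showed that two
terminals can turn a noisy channel into a secret key by discussing in
public. Csisz\'ar and Narayan \cite{CN08} found the key capacity for a
group of terminals when the eavesdropper, Eve, hears only the discussion.
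For an Eve who also receives the broadcast, linear group key protocols
were developed for erasure channels in \cite{Asil10,Saf11} and for
state-dependent deterministic channels in \cite{JMFD16}.

Jafari Siavoshani and Fragouli \cite{JF12} studied this problem for the
non-coherent network coding channel of \cite{JMFD11}, in which each
receiver gets random linear combinations of the packets sent by a source,
Alice. Their main result \cite[Theorem~3]{JF12} says that the value of a
linear program is an achievable key rate as the field size $q$ grows. The
program has one variable $\theta_\J$ for each set $\J$ of receivers.

Their proof, which is the only one we know of, has four stages. First, a
subspace $U_\J$ known only to Alice and the receivers in $\J$ is defined
by subspace subtraction, and Alice finds it using the general position
results of \cite{JFD12}. Second, a result based on \cite{KK11} shows that
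the $U_\J$ contain subspaces $U'_\J$ of prescribed dimensions that are
jointly independent of Eve's subspace \cite[Lemma~6]{JF12}. Third, Alice
is shown to find such subspaces without knowing Eve's
\cite[Lemma~7]{JF12}. Fourth, the resulting subgroup keys are converted
into one key by the multicast theorem of network coding
\cite{ACLY00,LYC03}.\footnote{The proofs of these lemmas are deferred in
\cite{JF12} to the report \cite{JF12tr}. Our comparison is based on the
text of \cite{JF12}.}

Our contribution is a proof that needs none of these four tools. Alice
picks the key and publishes random linear combinations of it, each masked
by a random packet that some set of receivers can compute. The
observation behind the proof is that \emph{the constraints of the linear
program correspond one-to-one to the terms of a union bound} for the
event that Eve knows some combination of the masks. So no subspace $U_\J$
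or $U'_\J$ has to be constructed or shown to exist, and no typical
dimension has to be computed. The whole argument consists of
Lemma~\ref{lem:count}, Theorem~\ref{thm:ach} and Corollary~\ref{cor:JF}.
It works for each fixed $q$, and Eve's total information about the key
decays exponentially in the block length.

Lemma~\ref{lem:count} also shortens the proof of the upper bound
\cite[Theorem~2]{JF12}. One use of the chain rule replaces the concavity,
subspace channel and symmetrization steps \cite[Lemmas~2--4]{JF12}. That
bound, as printed, can fail for short packets. We prove a version that
holds for every packet length and coincides with it for long packets.

Several ingredients are not new. The channel input, the public
announcement of the transfer matrices, coding over many time-slots, and
the use of $\theta_\J$ one-time pads per slot for the set $\J$ all come
from \cite{JF12}, which builds on \cite{Asil10}. Random combinations are
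used to extract secure packets in \cite{JMFD16}, and to multicast in
\cite{Ho06}. Lemma~\ref{lem:count} is a quantitative relative of Rado's
theorem on independent transversals \cite{Rado42}. Its proof groups
events by their support, as is done in random binning \cite{Cov75} and in
the distributed leftover hash lemma \cite[Lemma~5.3]{Wul}.

In \S\ref{sec:setup} we fix the notation, prove Lemma~\ref{lem:count} and
describe the model. The upper bound is in \S\ref{sec:upper}. The main
result is proved in \S\ref{sec:ach}, and its proof does not use
\S\ref{sec:upper}.

\section{Notation and Setup}\label{sec:setup}

\subsection{Notation}
Vectors are rows, $\rspan{X}$ is the row space of a matrix $X$, and
$V\sqsubseteq W$ means that $V$ is a subspace of $W$. We write
$[i:j]=\{i,\ldots,j\}$, $x^+=\max[x,0]$, and
\[
\delta\triangleq 1/(q-1).
\]
For numbers $x_j$ and a set $\F$ of indices,
$x(\F)\triangleq\sum_{j\in\F}x_j$. A list of vectors is \emph{dependent
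modulo} a subspace $W$ if some nontrivial linear combination of them lies
in $W$. In statements about $q\to\infty$, all other channel parameters
are fixed.

\subsection{Preliminaries}

\begin{lemma}\label{lem:count}
Let $W,V_1,\ldots,V_p\sqsubseteq\Fq^n$. For each $j$, let $B_j$ be a
matrix with $h_j$ rows drawn uniformly from $V_j$, where all rows are
drawn independently. For $\F\subseteq[1:p]$ put
\[
\sigma(\F)=\dim\Big(W+\sum_{j\in\F}V_j\Big)-\dim W .
\]
Then the rows of $B_1,\ldots,B_p$, taken together, are dependent modulo
$W$ with probability at most
\[
\delta\sum_{\F\neq\emptyset}q^{\,h(\F)-\sigma(\F)} .
\]
\end{lemma}

\begin{proof}
A dependency is a nonzero tuple $(c_1,\ldots,c_p)$, with
$c_j\in\Fq^{h_j}$, such that $\sum_j c_jB_j\in W$. Fix a nonzero tuple
and let $\F=\{j:c_j\neq0\}$ be its support. The vectors $c_jB_j$,
$j\in\F$, are independent and uniform on the respective $V_j$. Hence,
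modulo $W$, their sum is uniform on $(W+\sum_{j\in\F}V_j)/W$, and it
vanishes with probability $q^{-\sigma(\F)}$. At most $q^{h(\F)}$ tuples
have support $\F$, so the expected number of dependencies is at most
$\sum_{\F\neq\emptyset}q^{h(\F)-\sigma(\F)}$. If there is one dependency,
then its nonzero multiples give $q-1$ of them. Markov's inequality
completes the proof.
\end{proof}

Take $p=1$, $W=\{0\}$ and $V_1$ equal to the whole space, and transpose
if necessary. This gives the familiar fact that a uniform $a\times b$
matrix $G$ satisfies
\begin{equation}\label{eq:rank}
\Pr\big[\operatorname{rank}G<\min[a,b]\big]\le\delta\,q^{-|a-b|}.
\end{equation}

\subsection{Problem Statement}
The model is that of \cite{JF12}. The honest terminals are Alice
($\ter_0$) and the receivers $\ter_1,\ldots,\ter_m$, where $m\ge1$. In
time-slot $t$ Alice sends a matrix
$X_\alice[t]\in\Fq^{n_\alice\times\ell}$, whose rows are called packets.
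Each $r\in\{1,\ldots,m,\eve\}$, where $\eve$ is Eve, observes
\begin{equation}\label{eq:channel}
X_r[t]=F_r[t]X_\alice[t].
\end{equation}
The transfer matrices $F_r[t]\in\Fq^{n_r\times n_\alice}$ are uniform and
independent over $r$ and $t$, and they are not given to anyone.

The terminals have independent private randomness. After each slot they
may exchange any number of messages over a public channel, which Eve
hears. Alice's input may depend on her randomness and on the earlier
messages. After $N$ slots each $\ter_i$ outputs a key $K_i$ from an
alphabet of size $2^{O(N)}$. Let $Z$ consist of Eve's channel outputs and
all public messages. A rate $R_s$ is \emph{achievable} if there are
protocols such that, as $N\to\infty$,
\begin{gather*}
\Pr[K_0=\cdots=K_m]\to1,\qquad I(K_0;Z)\to0,\\
\liminf H(K_0)/N\ge R_s
\end{gather*}
(see \cite[Definitions~1 and~2]{JMFD16}). The secret key capacity $C_s$
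is the supremum of the achievable rates.

\section{Upper Bound}\label{sec:upper}

\subsection{A Bound for Independent Broadcast Channels}
The next bound is known \cite[Corollary~1]{JF12}. For completeness we
derive it by the two-terminal argument of \cite{Ma93,AC93}.

\begin{lemma}\label{lem:general}
For each $i\in[1:m]$,
\[
C_s\le\max_{P_{X_\alice}}I(X_\alice;X_i|X_\eve).
\]
\end{lemma}

\begin{proof}
At any point of a protocol, let $V$, $S$ and $Z$ be everything known to
$\ter_i$, to the other honest terminals, and to Eve, respectively. The
quantity $\Phi=I(S;V|Z)$ is initially zero. A public message $Q$ computed
from $S$ changes it to $I(S;V|Z,Q)\le I(S,Q;V|Z)=\Phi$. By symmetry, a
message computed from $V$ cannot increase it either.

In a broadcast, $X_\alice$ is a function of $S$. Given $X_\alice$, the
outputs are independent of each other and of $(S,V,Z)$. So the outputs
that are added to $S$ contribute nothing, and the new value of $\Phi$ is
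\begin{align*}
&I(S;V|Z,X_\eve)+I(S;X_i|V,Z,X_\eve)\\
&\quad\le I(S,X_\eve;V|Z)+H(X_i|X_\eve)-H(X_i|X_\alice)\\
&\quad=\Phi+I(X_\alice;X_i|X_\eve).
\end{align*}
At the end, $H(K_0)\le\Phi+I(K_0;Z)+H(K_0|K_i)$. The last two terms are
$o(N)$, by secrecy and Fano's inequality.
\end{proof}

\subsection{Evaluation for the Non-coherent Channel}
For $i\in[1:m]$ let $d_i=\min[n_\alice,n_i+n_\eve]$ and
\begin{equation}\label{eq:g}
g_i=\max_{d\in[0:\min[d_i,\ell]]}\,(d-n_\eve)^+(\ell-d).
\end{equation}

\begin{theorem}\label{thm:upper}
For every $q$ and every $i\in[1:m]$,
\[
C_s\le(g_i+n_i\ell\delta)\log q+\log(n_\alice+1).
\]
\end{theorem}

\begin{proof}
Fix an input distribution and let $D=\operatorname{rank}X_\alice$. List
the rows of $X_\eve$ and then those of $X_i$ as $y_1,y_2,\ldots$, and let
$Y_j$ be the matrix formed by the first $j$ of them. Given $X_\alice$,
these rows are independent and uniform on $\rspan{X_\alice}$. By the
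chain rule,
\[
I(X_\alice;X_i|X_\eve)\le H(D)+
\!\!\sum_{j=n_\eve}^{n_\eve+n_i-1}\!\! I(X_\alice;y_{j+1}|Y_j,D),
\]
and $H(D)\le\log(n_\alice+1)$.

Condition on $D=d$ and on a value of $Y_j$. The row $y_{j+1}$ has entropy
at most $\ell\log q$, and it has entropy $d\log q$ given $X_\alice$. So
its mutual information with $X_\alice$ is at most $(\ell-d)\log q$. This
information is zero if $Y_j$ has rank $d$, because then $y_{j+1}$ is
uniform on $\rspan{Y_j}$ whatever $X_\alice$ is.

If $j\ge d$, then \eqref{eq:rank}, applied in a basis of
$\rspan{X_\alice}$, shows that $Y_j$ has rank $d$ with probability at
least $1-\delta$. These indices therefore contribute at most
$n_i\ell\delta\log q$ in total. The sum has $(d'-n_\eve)^+$ indices
$j<d$, where $d'=\min[d,n_i+n_\eve]$. They contribute at most
$(d'-n_\eve)^+(\ell-d')\log q\le g_i\log q$. Now average over $d$ and
apply Lemma~\ref{lem:general}.
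\end{proof}

\begin{remark}
Let $n_\eve\le n_\alice$. From $d-1$ to $d$, the product
$(d-n_\eve)(\ell-d)$ increases by $\ell+n_\eve+1-2d$. Hence
\[
g_i=(d_i-n_\eve)(\ell-d_i)\quad\text{if }\ \ell\ge2d_i-n_\eve-1 .
\]
When this condition holds for all $i$, Theorem~\ref{thm:upper} gives the
asymptotic bound $\min_i(d_i-n_\eve)(\ell-d_i)\log q$ of
\cite[Theorem~2]{JF12}. No condition on $\ell$ is stated there, but one
is needed. For $m=1$ and $(n_\alice,n_1,n_\eve,\ell)=(4,3,1,5)$ that
expression equals $3\log q$, whereas Corollary~\ref{cor:two} below gives
$C_s=4\log q+O(1)$.
\end{remark}

\section{Achievability Scheme}\label{sec:ach}
As in \cite{JF12}, the scheme is stated for $n_\alice<\ell$. Let $\Pc$ be
the collection of nonempty subsets of $[1:m]$. For a single time-slot put
$\Pi_r=\rspan{F_r}\sqsubseteq\Fq^{n_\alice}$ and
$\Pi_\J=\bigcap_{r\in\J}\Pi_r$ for $\J\in\Pc$.\footnote{In \cite{JF12}
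these are subspaces of $\rspan{X_\alice}$. The input used there has full
row rank, so $v\mapsto vX_\alice$ identifies the two descriptions.} For a
family $\F\subseteq\Pc$ and weights $\theta=(\theta_\J)_{\J\in\Pc}$
define
\begin{align*}
\rho(\F)&=\dim\Big(\Pi_\eve+\sum_{\J\in\F}\Pi_\J\Big)-\dim\Pi_\eve,\\
R(\theta)&=\min_{r\in[1:m]}\sum_{\J\ni r}\theta_\J .
\end{align*}

\begin{theorem}\label{thm:ach}
Let $n_\alice<\ell$ and let $q$ be any prime power. If the weights
$\theta_\J\ge0$ satisfy
\begin{equation}\label{eq:constraints}
\theta(\F)\le\Ex[\rho(\F)]\qquad\text{for all }\F\subseteq\Pc,
\end{equation}
then $C_s\ge R(\theta)(\ell-n_\alice)\log q$.
\end{theorem}

\begin{proof}
We may assume that $R(\theta)>0$. Delete from $\Pc$ the sets with
$\theta_\J=0$. After multiplying $\theta$ by a constant less than, but
arbitrarily close to, one, we may assume that \eqref{eq:constraints} is
strict for every nonempty $\F$. For large $N$ put $L=\ell-n_\alice$,
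\[
h_\J=\lfloor N\theta_\J\rfloor,\qquad k=R(h)-\lceil\sqrt N\,\rceil .
\]

\emph{The protocol.}
In slot $t\in[1:N]$ Alice sends $[\,I\ \ M[t]\,]$, where the matrices
$M[t]\in\Fq^{n_\alice\times L}$ are independent and uniform. Stack them
into $M\in\Fq^{Nn_\alice\times L}$, and let $\hat F_r$ be the block
diagonal matrix with blocks $F_r[1],\ldots,F_r[N]$. By
\eqref{eq:channel}, each $r\in\{1,\ldots,m,\eve\}$ observes exactly
$\hat F_r$ and $\hat F_rM$. The honest receivers publish their matrices
$\hat F_r$.

Using fresh randomness, Alice draws a uniform key $K\in\Fq^{k\times L}$.
For each $\J\in\Pc$ she draws a uniform $G_\J\in\Fq^{h_\J\times k}$, and
a matrix $B_\J$ whose $h_\J$ rows are independent and uniform on
$\bigcap_{r\in\J}\rspan{\hat F_r}$. She publishes $G_\J$, $B_\J$ and
\[
Q_\J=G_\J K+B_\J M .
\]
The key rate $kL\log q/N$ tends to $R(\theta)L\log q$.

\emph{Agreement.}
If $r\in\J$, then the rows of $B_\J$ lie in $\rspan{\hat F_r}$. So
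$\ter_r$ can compute $B_\J M$, and hence $G_\J K$. The matrices $G_\J$
with $\J\ni r$ together form a uniform matrix with $k$ columns and at
least $k+\sqrt N$ rows. By \eqref{eq:rank}, it has rank $k$ except with
probability at most $q^{-\sqrt N}$, and then $\ter_r$ recovers $K$.

\emph{Secrecy.}
Let $B$ and $Q$ be obtained by stacking the $B_\J$ and the $Q_\J$. Let
$\Omega$ consist of all the matrices $\hat F_r$ (including Eve's), $G_\J$
and $B_\J$. Then $\Omega$, $K$ and $M$ are independent, and $Z$ is a
function of $(\Omega,\hat F_\eve M,Q)$. Call $\Omega$ \emph{bad} if the
rows of $B$ are dependent modulo $\rspan{\hat F_\eve}$.

Fix a value of $\Omega$ that is not bad. The rows of $B$ and a basis of
$\rspan{\hat F_\eve}$ are together linearly independent. Hence $BM$ is
uniform and independent of $(K,\hat F_\eve M)$, and therefore so is $Q$.
Thus $K$ is independent of $(\hat F_\eve M,Q)$. Averaging over $\Omega$
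gives
\begin{equation}\label{eq:leak}
I(K;Z)\le\Pr[\Omega\text{ is bad}]\;kL\log q .
\end{equation}

To bound this probability, condition on all the transfer matrices and
apply Lemma~\ref{lem:count} to the $B_\J$, with $W=\rspan{\hat F_\eve}$.
The $\hat F_r$ are block diagonal, so sums and intersections of their row
spaces are formed slot by slot. Hence
$\sigma(\F)=\sum_{t=1}^N\rho_t(\F)$, where $\rho_t(\F)$ is the value of
$\rho(\F)$ in slot $t$. Next we average over the transfer matrices, using
Gallager's device \cite{Gal65} that $\min[1,x]\le x^s$ for $x\ge0$ and
$0<s\le1$. The slots are i.i.d., so
\begin{align*}
\Pr[\Omega\text{ is bad}]
&\le\sum_{\F\neq\emptyset}\Ex\min\Big[1,\,
   q^{\,N\theta(\F)-\sum_t\rho_t(\F)}\Big]\\
&\le\sum_{\F\neq\emptyset}
   \Big(\Ex\,q^{\,s(\theta(\F)-\rho(\F))}\Big)^{N}.
\end{align*}
At $s=0$, each of the finitely many expectations in the last line equals
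$1$ and has derivative $(\theta(\F)-\Ex[\rho(\F)])\ln q<0$. So all of
them are less than $1$ for some small $s>0$ that does not depend on $N$.
By \eqref{eq:leak}, $I(K;Z)$ tends to zero exponentially in $N$.
\end{proof}

\begin{remark}
The proof does not use the uniformity of the transfer matrices, or their
independence within a slot. Theorem~\ref{thm:ach} holds for any joint
distribution of $(F_1,\ldots,F_m,F_\eve)$ that is i.i.d.\ over the slots.
\end{remark}

The main theorem of \cite{JF12} now follows, because replacing $\Pi_\J$
by a subspace of it can only tighten the constraints.

\begin{corollary}\label{cor:JF}
Let $n_\alice<\ell$. Suppose that $\Pi_r$, $r\in\{1,\ldots,m,\eve\}$, are
drawn independently and uniformly among the subspaces of
$\Fq^{n_\alice}$ of dimension $\min[n_r,n_\alice]$. Let
$U_\J\sqsubseteq\Pi_\J$ be chosen by any rule, random or not. Let
$\Gamma$ be the maximum of $R(\theta)$ over all $\theta\ge0$ such that
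\begin{equation}\label{eq:JF}
\theta(\F)\le\dim\Big(\Pi_\eve+\sum_{\J\in\F}U_\J\Big)-\dim\Pi_\eve
\end{equation}
for all $\F\subseteq\Pc$. Then the channel \eqref{eq:channel} has
\[
C_s\ge\big(1-(m+1)\delta\big)\,\Ex[\Gamma]\,(\ell-n_\alice)\log q .
\]
In particular, if $\Gamma\ge\gamma$ with probability tending to one as
$q\to\infty$, then $C_s\ge(1-o(1))\,\gamma\,(\ell-n_\alice)\log q$.
\end{corollary}

\begin{proof}
Let $\mathcal{G}$ be the event that all $m+1$ transfer matrices of a slot
have full rank. By \eqref{eq:rank}, $\Pr[\mathcal{G}]\ge1-(m+1)\delta$.
Given $\mathcal{G}$, their row spaces have the distribution in the
statement. Let $\theta^*$ be a maximizer, which is a random vector, and
put $\theta=\Pr[\mathcal{G}]\,\Ex[\theta^*]$. Since
$U_\J\sqsubseteq\Pi_\J$ and $\rho\ge0$,
\[
\theta(\F)\le\Pr[\mathcal{G}]\;\Ex[\rho(\F)\,|\,\mathcal{G}]
\le\Ex[\rho(\F)] .
\]
Also $\sum_{\J\ni r}\theta^*_\J\ge\Gamma$ for each $r$, so
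$R(\theta)\ge\Pr[\mathcal{G}]\,\Ex[\Gamma]$. Apply
Theorem~\ref{thm:ach}.
\end{proof}

Theorem~3 of \cite{JF12} is the case in which $U_\J$ is a uniformly
random subspace of $\Pi_\J$ of dimension
\[
\dim\Pi_\J-\dim\Big((\Pi_\eve\cap\Pi_\J)
+\!\!\sum_{i\in[1:m]\setminus\J}\!\!(\Pi_i\cap\Pi_\J)\Big).
\]
There, all dimensions are evaluated at the values they take with
probability $1-O(q^{-1})$, and $\gamma$ is the resulting value of the
program. Corollary~\ref{cor:JF} thus achieves the rate
$\gamma(\ell-n_\alice)\log q$ of that theorem, with an additive loss of
$O(q^{-1}\log q)$.

\subsection{Special Case: Two Terminals}

\begin{corollary}\label{cor:two}
If $m=1$, then for all $n_\alice,n_1,n_\eve$ and $\ell$ we have
$C_s=g_1\log q+O(1)$ as $q\to\infty$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound we may
assume that $g_1>0$. Let $d$ attain the maximum in \eqref{eq:g}, so that
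$n_\eve<d<\ell$ and $d\le\min[n_\alice,n_1+n_\eve]$. Alice sets all but
$d$ of her packets to zero, which gives the same channel with $d$ in
place of $n_\alice$. By \eqref{eq:rank}, the rows of $F_1$ and $F_\eve$
then span $\Fq^d$ with probability at least $1-\delta$. So
$\theta_{\{1\}}=(1-\delta)(d-n_\eve)$ satisfies \eqref{eq:constraints},
and Theorem~\ref{thm:ach} gives $C_s\ge(1-\delta)g_1\log q$.
\end{proof}

\subsection{Special Case: Three Terminals}
The subspaces $U_\J$ are not needed to compute explicit rates either. Let
$m=2$ and $n_1,n_2,n_\eve\le n_\alice<\ell$, and put
\begin{gather*}
e=n_\alice-n_\eve,\qquad b=\min\big[e,(n_1+n_2-n_\alice)^+\big],\\
\gamma=\min\big[n_1,\,n_2,\,(e+b)/2\big].
\end{gather*}

\begin{corollary}
With these assumptions,
$C_s\ge\gamma(\ell-n_\alice)\log q-o(1)$ as $q\to\infty$.
\end{corollary}

\begin{proof}
We have $b\le\gamma\le e$. Take $\theta_{\{1,2\}}=b$ and
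$\theta_{\{1\}}=\theta_{\{2\}}=\gamma-b$. For a nonempty family $\F$, the
space $V=\sum_{\J\in\F}\Pi_\J$ is $\Pi_1\cap\Pi_2$, $\Pi_r$ or
$\Pi_1+\Pi_2$, according as $\F$ contains no singleton, one singleton
$\{r\}$, or both. In these three cases $\theta(\F)$ is at most $b$,
$\gamma$ and $2\gamma-b$. By \eqref{eq:rank}, with probability
$1-O(\delta)$ the corresponding dimensions of $V$ are
$(n_1+n_2-n_\alice)^+$, $n_r$ and $\min[n_1+n_2,n_\alice]$. In each case
we then have $\theta(\F)\le\min[\dim V,e]$.

Given $V$, apply Lemma~\ref{lem:count} with $p=1$ and $W=V$ to the first
$\min[n_\eve,n_\alice-\dim V]$ rows of $F_\eve$. With probability at
least $1-\delta$ they are independent modulo $V$, and then
$\rho(\F)\ge\min[\dim V,e]$. Hence $(1-O(\delta))\theta$ satisfies
\eqref{eq:constraints}, and Theorem~\ref{thm:ach} applies.
\end{proof}

For $n_1=n_2$ this is the rate computed in \cite[\S IV-B]{JF12}.

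\end{document}
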